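# METRIC REGULARITY IMPLIES STRONG REGULARITY FOR CONTINUOUS QUASIMONOTONE VARIATIONAL SYSTEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Dontchev and Hager, a metrically regular monotone map is strongly regular. We prove that, in a Hilbert space, the same holds for every sum $F+A$, where $A$ is maximal monotone and $F$ is single-valued, continuous and quasimonotone on the closure of the domain of $A$. In particular, the solution map of a canonically perturbed continuous quasimonotone variational inequality over any closed convex set is locally single-valued wherever it has the Aubin property. The result fails if $F$ is set-valued, discontinuous, or a sum of two quasimonotone maps. We apply it to amply parametrized variational systems and, in finite dimension, to tilt stability.

**Key words.** Aubin property, Metric regularity, Strong regularity, Quasimonotone map, Maximal monotone map, Parametric variational systems.

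**AMS subject classifications.** 47H05, 49J40, 49J53, 49K40, 90C31

## 1. Introduction

Kenderov [10] proved that a monotone map is single-valued wherever it is lower semicontinuous, and Dontchev and Hager [7] that the Aubin property makes it single-valued on a whole neighbourhood. The inverse of a monotone map is monotone, so these theorems also apply to the solution map of a monotone inclusion. They then say that Lipschitz stability of the solutions forces their uniqueness: metric regularity implies strong regularity.

Aussel, García and Hadjisavvas [4] asked what remains of this for a quasimonotone map $T$. They observed that single-valuedness is lost, and showed that the Aubin property around $(y,y^*)$ with $y^*\neq0$ confines the nearby values of $T$ to half-lines. This single-directional property was studied further in [1, 2, 3]. However, the inverse of a quasimonotone map need not be quasimonotone. So the question for solution maps remained: does the Aubin property of the solution map of a quasimonotone variational inequality imply local uniqueness?

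We show that it does, for continuous maps in Hilbert spaces. More generally, let $A$ be maximal monotone, let $F$ be single-valued, continuous and quasimonotone on the closure of the domain of $A$, and set
$$S(p)=\{y:\ p\in F(y)+A(y)\}.$$
Our main result, Theorem 4.1, states that *if $S$ has the Aubin property around a point of its graph, then it has a Lipschitz single-valued localization around that point*. For $F=0$ this is the theorem of Dontchev and Hager for maximal monotone maps in Hilbert spaces. In general $F+A$ is not quasimonotone, and already on the real line $S(p)$ can be any closed set. We do not treat Banach spaces.

Outside the monotone case, the basic result of this kind is due to Dontchev and Rockafellar [8], for variational inequalities over polyhedra. Ma and Sun [12] extended it to $C^2$-cone reducible sets. Both results are finite-dimensional and concern smooth maps $F$, with no monotonicity assumption. Ouyang and Milzarek [13] study the question for definable prox-regular subdifferentials. Here the convex set and the dimension are arbitrary, and $F$ need not be differentiable or Lipschitz.

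The proof has two parts. In Section 3 we show that, when $A$ is strongly monotone, a continuous selection of $S$ locally exhausts its graph. For continuous equations in $\mathbb R^n$ this is a known consequence of invariance of domain (see [11]). We adapt the classical proof of that theorem from Borsuk's theorem [6]. In Section 4 we construct a selection. Quasimonotonicity allows us to compare any two solutions of the same problem, and extreme solutions vary continuously. The main difficulty is to exclude solutions that are approached by other solutions from both sides. Section 5 contains the applications.

## 2. Definitions and basic properties

Throughout, $Y\neq\{0\}$ is a real Hilbert space, identified with its dual, and $I$ is its identity map. Open and closed balls are written $B(y,\rho)$ and $\overline B(y,\rho)$, and $\rightharpoonup$ denotes weak convergence.

Let $X$ be a Banach space. A map $S:X\to2^Y$ has the *Aubin property* around $(\bar p,\bar y)\in\operatorname{Gr}S$, with constant $l>0$, if there are neighbourhoods $V$ of $\bar p$ and $U$ of $\bar y$ such that
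$$S(p)\cap U\subset S(q)+l\|p-q\|\overline B(0,1),\qquad\forall\,p,q\in V.$$
It has a *Lipschitz single-valued localization* around $(\bar p,\bar y)$ if $U$ and $V$ can be chosen so that $p\mapsto S(p)\cap U$ is single-valued and Lipschitz on $V$. The second property implies the first. A map $T$ is *metrically regular* (respectively *strongly regular*) around $(\bar y,\bar p)$ when $T^{-1}$ has the first (respectively the second) property around $(\bar p,\bar y)$.

A map $T:Y\to2^Y$ is *quasimonotone* if, for all $(y,y^*),(z,z^*)\in\operatorname{Gr}T$,
$$\langle y^*,z-y\rangle>0\ \Rightarrow\ \langle z^*,z-y\rangle\ge0.$$
It is *pseudomonotone* if the last inequality is always strict. Monotone maps are quasimonotone, and multiplication by a nonnegative function preserves quasimonotonicity.

We use the following facts about a maximal monotone map $A$ (see [5]). Its graph is closed and the closure of its domain is convex. Adding a continuous monotone affine map preserves maximality. By Minty's theorem, $J=(I+A)^{-1}$ and $I-J$ are everywhere defined and nonexpansive.

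A single-valued map $G$ is *of class* $(S_+)$ if $y_n\rightharpoonup y$ and $\limsup\langle G(y_n),y_n-y\rangle\le0$ imply $y_n\to y$. We need two classical theorems. The first is a form of the Lyusternik–Graves theorem [9, Theorem 5E.1]. The second is a special case of a theorem of Browder [15, Theorem 32.A].

**Theorem 2.1.** *Let $T:Y\to2^Y$ have closed graph, and let $T^{-1}$ have the Aubin property around $(\bar p,\bar y)$ with constant $l$. Let $g:Y\to Y$ be $\theta$-Lipschitz, with $g(\bar y)=0$ and $\theta l<1$. Then $(T+g)^{-1}$ has the Aubin property around $(\bar p,\bar y)$ with any constant larger than $l/(1-\theta l)$.*

**Theorem 2.2.** *Let $A$ be maximal monotone, with domain contained in a closed convex set $D$. Let $G:D\to Y$ be continuous, bounded on bounded sets and of class $(S_+)$. Suppose that, for some $y_0\in\operatorname{Dom}A$, one has $\langle G(y),y-y_0\rangle/\|y\|\to+\infty$ as $\|y\|\to\infty$ in $D$. Then $G+A$ is surjective.*

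The next lemma connects quasimonotonicity with the class $(S_+)$.

**Lemma 2.3.** *Let $T$ be quasimonotone and $y_n^*\in T(y_n)$. If $y_n\rightharpoonup y$ and $(y_n^*)$ is bounded, then $\liminf\langle y_n^*,y_n-y\rangle\ge0$.*

*Proof.* Otherwise, after passing to a subsequence, there are $\kappa,M>0$ with $\langle y_n^*,y_n-y\rangle\le-\kappa$ and $\|y_n^*\|\le M$ for all $n$. By Mazur's lemma, some convex combination $z$ of finitely many terms $y_1,\dots,y_m$ satisfies $\|z-y\|<\kappa/M$. For each $j\le m$,
$$\langle y_j^*,y_n-y_j\rangle\to\langle y_j^*,y-y_j\rangle>0.$$
Hence $\langle y_n^*,y_n-y_j\rangle\ge0$ for all $j\le m$ and all large $n$. It follows that $\langle y_n^*,y_n-z\rangle\ge0$, and so $\langle y_n^*,y_n-y\rangle>-\kappa$, a contradiction. □

The following version of Borsuk's theorem belongs to the degree theory of maps of class $(S_+)$ [14]. We include its short proof.

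**Lemma 2.4.** *Let $h:[0,1]\times\overline B(0,\eta)\to Y$ be bounded and continuous, and suppose that*
$$t_n\to t,\quad p_n\rightharpoonup p,\quad\limsup\langle h(t_n,p_n),p_n-p\rangle\le0\quad\Longrightarrow\quad p_n\to p.\tag{2.1}$$
*If $h(0,\cdot)$ is odd and $h(t,p)\ne0$ whenever $\|p\|=\eta$, then $h(1,\cdot)$ has a zero.*

*Proof.* Start from a line and repeatedly adjoin the values of $h$. This gives a separable closed subspace $Z\neq\{0\}$ such that $h(t,p)\in Z$ whenever $p\in Z\cap\overline B(0,\eta)$. Let $(Z_n)$ be increasing nonzero finite-dimensional subspaces with dense union in $Z$, and let $P_n$ be the orthogonal projection onto $Z_n$.

By Borsuk's theorem and the homotopy invariance of the Brouwer degree, there are $t_n\in[0,1]$ and $p_n\in Z_n$ such that $P_nh(t_n,p_n)=0$, and either $\|p_n\|=\eta$ or $t_n=1$. We may assume that $t_n\to t$ and $p_n\rightharpoonup p\in Z$. Then
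$$\langle h(t_n,p_n),p_n-p\rangle=\langle h(t_n,p_n),P_np-p\rangle\to0,$$
so $p_n\to p$. The vector $h(t,p)\in Z$ is orthogonal to every $Z_n$, hence it is zero. Therefore $\|p\|<\eta$ and $t=1$. □

## 3. Continuous selections of solution maps

Our basic hypothesis is the following.

**(H)** $A:Y\to2^Y$ is maximal monotone, $D=\operatorname{cl}(\operatorname{Dom}A)$, and $F:D\to Y$ is continuous and quasimonotone.

Under (H), the solution map $S=(F+A)^{-1}$ has closed graph. In this section we assume more:

**(H$_\varepsilon$)** (H) holds, $\varepsilon>0$, and $A-\varepsilon I$ is maximal monotone.

**Lemma 3.1.** *Assume* (H$_\varepsilon$).

*a) Let $p_n\in t_nF(y_n)+A(y_n)$ with $t_n\in[0,1]$. If $p_n\rightharpoonup p$, $y_n\rightharpoonup y$ and $(F(y_n))$ is bounded, then*
$$\liminf\big(\langle y_n,p_n-p\rangle-\varepsilon\|y_n-y\|^2\big)\ge0.$$
*In particular, if moreover $p_n\to p$, then $y_n\to y$.*

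*b) If $c:Y\to\mathbb R_+$ is continuous and $cF$ is bounded on $D$, then $cF+A$ is surjective.*

*Proof.* *a)* Write $p_n=t_nF(y_n)+b_n+\varepsilon y_n$, where $b_n\in(A-\varepsilon I)(y_n)$ is bounded. Since $\langle y_n,p_n-p\rangle-\langle p_n,y_n-y\rangle\to0$, we have
$$\langle y_n,p_n-p\rangle-\varepsilon\|y_n-y\|^2=t_n\langle F(y_n),y_n-y\rangle+\langle b_n,y_n-y\rangle+o(1).$$
Now apply Lemma 2.3 to $F$ and to $A-\varepsilon I$.

*b)* By Lemma 2.3 applied to $cF$, the map $G=cF+\varepsilon I$ is of class $(S_+)$. Theorem 2.2 applies to $G$ and $A-\varepsilon I$. □

**Definition 3.2.** *A point $(p,y)\in\operatorname{Gr}S$ is* simple *if there are open neighbourhoods $W$ of $p$ and $O$ of $y$, and a continuous map $s:W\to O$, such that $S(q)\cap O=\{s(q)\}$ for all $q\in W$.*

When $p$ is understood, we just say that $y$ is simple.

**Proposition 3.3.** *Assume* (H$_\varepsilon$). *If $s$ is a continuous selection of $S$ on a neighbourhood of $p_0$, then $(p_0,s(p_0))$ is simple.*

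*Proof.* Replacing $A$ by $A-p_0$, we may assume that $p_0=0$. Set $y_0=s(0)$. Choose $\eta>0$ such that $s$ is defined on $\overline B(0,\eta)$ and both $s$ and $F\circ s$ are bounded there.

We begin with two observations. Let $y\in S(p)$ and $z\in S(q)$. Monotonicity of $A$ gives $\langle p-q-F(y)+F(z),y-z\rangle\ge0$. Hence, for any $\mu>0$,
$$y-z+\mu(p-q)=0\quad\Longrightarrow\quad\|p-q\|\le\|F(y)-F(z)\|.\tag{3.1}$$
Next, if $p_n\rightharpoonup p$ in $\overline B(0,\eta)$ and $t_n\to t$ in $[0,1]$, then
$$\liminf\langle s(p_n),p_n-p\rangle\ \ge\ 0\ \ge\ \limsup\langle s(-t_np_n),p_n-p\rangle.\tag{3.2}$$
The first inequality follows from Lemma 3.1 *a)* by passing to subsequences. If $t>0$, the second follows from the first applied to $-t_np_n\rightharpoonup-tp$. If $t=0$, it holds because $s(-t_np_n)\to y_0$.

*Step 1.* For $\mu>0$, $t\in[0,1]$ and $\|p\|\le\eta$, set
$$h_\mu(t,p)=s(p)-s(-tp)+\mu(1+t)p.$$
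By (3.2), $h_\mu$ satisfies (2.1). We claim that, for all small $\mu$, it has no zero with $\|p\|=\eta$.

Otherwise $h_{\mu_n}(t_n,p_n)=0$ for some $\mu_n\to0$, $t_n\in[0,1]$ and $\|p_n\|=\eta$. Put $u_n=s(p_n)$ and $v_n=s(-t_np_n)$. We may assume that $t_n\to t$, $p_n\rightharpoonup p$ and $u_n\rightharpoonup u$. Since $u_n-v_n\to0$, (3.2) gives $\limsup\langle u_n,p_n-p\rangle\le0$. By Lemma 3.1 *a)*, $u_n\to u\in D$, and so $v_n\to u$ as well. Thus $F(u_n)-F(v_n)\to0$. But (3.1) gives $\|F(u_n)-F(v_n)\|\ge(1+t_n)\eta$. This proves the claim.

*Step 2.* Choose $\delta\in\,]0,\eta/8[$ such that $\|F(z)-F(y_0)\|<\eta/8$ for $z\in D\cap B(y_0,2\delta)$. Let $(q,y)\in\operatorname{Gr}S$ be so close to $(0,y_0)$ that the points
$$w_0=y_0-F(y_0),\qquad w_1=y+q-F(y)$$
satisfy $\|w_1-w_0\|<\delta$. It suffices to show that $y=s(q)$.

With $J=(I+A)^{-1}$ we have $J(w_0)=y_0$ and $J(w_1)=y$. Define
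$$w_t=(1-t)w_0+tw_1,\qquad y_t=J(w_t),\qquad q_t=w_t-y_t+F(y_t).$$
Then $(q_t,y_t)$ is a continuous path in $\operatorname{Gr}S$ from $(0,y_0)$ to $(q,y)$. Since $J$ and $I-J$ are nonexpansive, $\|y_t-y_0\|<\delta$ and $\|q_t\|<\eta/4$. Set
$$k_\mu(t,p)=s(p)-y_t+\mu(p-q_t).$$
This homotopy also satisfies (2.1), and $k_\mu(0,\cdot)=h_\mu(0,\cdot)$. If $2\mu\eta<\delta$ and $k_\mu(t,p)=0$, then $\|s(p)-y_t\|<\delta$. By (3.1) we get $\|p-q_t\|\le\eta/4$, so $\|p\|<\eta$.

The map $h_\mu(1,\cdot)$ is odd. For small $\mu$ we can therefore apply Lemma 2.4 to the homotopy obtained by running $h_\mu$ backwards and then $k_\mu$ forwards. We obtain $p_\mu\in\overline B(0,\eta)$ with
$$s(p_\mu)-y+\mu(p_\mu-q)=0.$$
As $\mu\to0$, this gives $s(p_\mu)\to y$, and then $p_\mu\to q$ by (3.1). By continuity, $s(q)=y$. □

## 4. Single-valuedness of solution maps

We can now state the main result.

**Theorem 4.1.** *Let $Y$ be a Hilbert space, let $F$ and $A$ satisfy* (H), *and let $\bar p\in F(\bar y)+A(\bar y)$. The following assertions are equivalent:*

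*i) $F+A$ is metrically regular around $(\bar y,\bar p)$;*

*ii) $F+A$ is strongly regular around $(\bar y,\bar p)$.*

Only *i)* ⇒ *ii)* needs proof. We assume *i)* and start with two reductions.

First, let $P$ be the orthogonal projection onto the closed linear span of $D-D$. By maximality, each set $A(y)$ is invariant under translation by vectors orthogonal to $D-D$. Hence $F+A=PF+A$, and $PF$ is continuous and quasimonotone. Replacing $F$ by $PF$, we may assume that
$$F(y)\perp D-D\quad\Longrightarrow\quad F(y)=0.\tag{4.1}$$

Second, let $l_0$ be an Aubin constant of $S$ around $(\bar p,\bar y)$, and let $\varepsilon=1/(4l_0)$. By Theorem 2.1, the inverse $S_\varepsilon$ of $y\mapsto F(y)+A(y)+\varepsilon(y-\bar y)$ has the Aubin property around $(\bar p,\bar y)$ with constant $l=2l_0$. Suppose that $(\bar p,\bar y)$ is simple for $S_\varepsilon$. Its local selection $s$ is then $l$-Lipschitz near $\bar p$. Every $(p,y)\in\operatorname{Gr}S$ close to $(\bar p,\bar y)$ satisfies $y=s(p+\varepsilon(y-\bar y))$. Since $l\varepsilon=1/2$, there is at most one such $y$ for each $p$. Together with the Aubin property of $S$, this gives *ii)*.

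We may therefore assume (H$_\varepsilon$) and (4.1), and *it remains to prove that $(\bar p,\bar y)$ is simple*. These assumptions and the following notation stay in force until the end of the proof.

Fix a ball $U=B(\bar y,r)$ and an open ball $V$ centred at $\bar p$ such that $F$ is bounded on $D\cap\operatorname{cl}U$ and
$$K(p):=S(p)\cap\operatorname{cl}U\ \subset\ S(q)+l\|p-q\|\overline B(0,1),\qquad\forall\,p,q\in V.\tag{4.2}$$
If $F(\bar y)\ne0$, we take $r$ so small that $F$ does not vanish on $D\cap\operatorname{cl}U$. By (4.2), the local selection at a simple point of $V\times U$ is $l$-Lipschitz near that point. Lemma 3.1 *a)* gives the following compactness property:
$$p_n\to p,\ \ y_n\in K(p_n)\quad\Longrightarrow\quad\text{a subsequence of }(y_n)\text{ converges to a point of }K(p).\tag{4.3}$$

For $y,z\in D$, write
$$y\prec z\quad\Longleftrightarrow\quad\langle F(y),z-y\rangle>0,$$
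and write $y\preceq z$ if $y\prec z$ or $y=z$. This is the usual revealed preference relation of $F$. It is open in $D\times D$, and quasimonotonicity says that $y\prec z$ and $z\prec y$ never hold together.

If $z\in S(p)$ and $p\in tF(y)+A(y)$ with $t\ge0$, then strong monotonicity of $A$ gives
$$t\langle F(y),z-y\rangle+\langle F(z),y-z\rangle\ge\varepsilon\|y-z\|^2.\tag{4.4}$$
So if $y\ne z$, exactly one of $y\prec z$ and $z\prec y$ holds. This applies in particular to any two distinct points of $S(p)$. Consequently, the relation $\preceq$ between solutions of the same problem is preserved under limits in $\operatorname{Gr}S$. A point $u$ of a set $\Sigma$ is its *greatest element* if $y\preceq u$ for all $y\in\Sigma$. Least elements are defined similarly.

**Lemma 4.2.** *Let $W\subset V$ be open and let $\Sigma:W\to2^Y$ have closed graph in $W\times Y$. Suppose that each $\Sigma(q)$ is contained in $K(q)$ and has a greatest element $s(q)$. Let $p\in W$.*

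*a) If $\operatorname{Gr}\Sigma$ is a neighbourhood of $(p,s(p))$ in $\operatorname{Gr}S$, then $s$ is continuous at $p$.*

*b) If $\Sigma(q)=S(q)\cap\overline B(u,\rho)$ for all $q\in W$, where $u=s(p)$ and $\rho>0$, then $(p,u)$ is simple.*

*The same assertions hold for least elements.*

*Proof.* *a)* Let $p_n\to p$. By (4.3) we may assume that $s(p_n)\to y\in\Sigma(p)$. By (4.2) there are $z_n\in S(p_n)$ converging to $s(p)$, and $z_n\in\Sigma(p_n)$ for large $n$. If $y\ne s(p)$, then $y\prec s(p)$. Hence $s(p_n)\prec z_n$ for large $n$, which is impossible.

*b)* By *a)*, $s$ is continuous at $p$. So $s(q)\in B(u,\rho)$ for $q$ near $p$, and by *a)* again $s$ is continuous at every such $q$. Now apply Proposition 3.3. □

This is enough to settle the case where $F$ vanishes at $\bar y$.

**Proposition 4.3.** *If $F(\bar y)=0$, then $(\bar p,\bar y)$ is simple.*

*Proof.* The relation $\bar y\prec z$ never holds, so $\bar y$ is the greatest element of $K(\bar p)$. By Lemma 4.2 *b)*, it suffices to show that $K(p)$ has a greatest element for $p$ near $\bar p$. For such $p$, (4.2) and the continuity of $F$ provide $z_0\in K(p)$ with $\overline B(z_0,\|F(z_0)\|/\varepsilon)\subset U$. Define
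$$\begin{aligned}
Q&=\{y\in D\cap\operatorname{cl}U:\ p\in tF(y)+A(y)\text{ for some }t\in[0,1]\},\\
Q^+&=\{y\in Q:\ \langle F(z),y-z\rangle\ge\varepsilon\|y-z\|^2\text{ for all }z\in K(p)\},\\
Q^-&=\{y\in Q:\ \langle F(z),y-z\rangle\le0\text{ for some }z\in K(p)\}.
\end{aligned}$$
These sets are compact by Lemma 3.1 *a)*. Clearly $K(p)\subset Q^-$, and taking $z=z_0$ shows that $Q^+\subset U$. By (4.4) and quasimonotonicity, $Q=Q^+\cup Q^-$. Any point of $Q^+\cap Q^-$ belongs to $K(p)$ and is its greatest element.

Suppose that $Q^+\cap Q^-=\emptyset$. Take a continuous function $c:Y\to[0,1]$ equal to $1$ on $Q^+$ and to $0$ on $Q^-\cup(Y\setminus U)$. By Lemma 3.1 *b)*, there is $y$ with $p\in c(y)F(y)+A(y)$.

If $c(y)=0$, then (4.4) with $t=0$ shows that $y$ satisfies the inequalities defining $Q^+$. The one for $z_0$ gives $y\in U$. Thus $y\in Q^+$ and $c(y)=1$, a contradiction. If $c(y)>0$, then $y\in Q\setminus Q^-$, so $c(y)=1$. But then $y\in K(p)\subset Q^-$, again a contradiction. □

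From now on we assume that $F(\bar y)\neq0$.

**Lemma 4.4.** *a) If $z\prec w$ and $F(w)\ne0$, then $\langle F(w),v-w\rangle<0$ for some $v\in\operatorname{Dom}A$.*

*b) For every $p$, the relation $\preceq$ is a linear order on $K(p)$.*

*Proof.* *a)* Otherwise $\langle F(w),v-w\rangle\ge0$ for all $v\in D$. Fix $v\in D$. For small $t>0$ we have $(1-t)z+tv\prec w$, so quasimonotonicity gives
$$(1-t)\langle F(w),z-w\rangle+t\langle F(w),v-w\rangle\le0.$$
Both terms are nonnegative, so both vanish. Thus $F(w)\perp D-D$, contrary to (4.1).

*b)* We only have to exclude a cycle $y_1\prec y_2\prec y_3\prec y_1$ in $K(p)$. Take indices modulo 3 and set $\alpha_i=\langle F(y_i),y_{i+1}-y_i\rangle>0$. By (4.4), $\langle F(y_i),y_{i-1}-y_i\rangle>-\alpha_{i-1}$. Let $\alpha=\alpha_1+\alpha_2+\alpha_3$ and $w=\alpha^{-1}\sum_i\alpha_{i+1}y_i$. Then $w\in D\cap\operatorname{cl}U$, so $F(w)\neq0$. Moreover,
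$$\alpha\langle F(y_i),w-y_i\rangle=\alpha_{i-1}\alpha_i+\alpha_i\langle F(y_i),y_{i-1}-y_i\rangle>0,$$
that is, $y_i\prec w$ for each $i$.

Let $v\in D$ and $w_t=w+t(v-w)$. For small $t>0$ we have $y_i\prec w_t$, and hence $\langle F(w_t),w_t-y_i\rangle\ge0$, for each $i$. Averaging with the weights that define $w$ gives $\langle F(w_t),v-w\rangle\ge0$. Letting $t\to0$, we obtain $\langle F(w),v-w\rangle\ge0$ for all $v\in D$. This contradicts *a)*. □

For $u\preceq v$ in $K(p)$, consider the *order interval*
$$I_p(u,v)=\{y\in K(p):\ u\preceq y\preceq v\}.$$
We shall use three properties of the order.

- **(O1)** Every nonempty closed subset of $K(p)$ has a greatest and a least element, and every monotone sequence in $K(p)$ converges.
- **(O2)** If $(p_n,u_n,v_n)\to(p,u,v)$ and $y_n\in I_{p_n}(u_n,v_n)$, then a subsequence of $(y_n)$ converges to a point of $I_p(u,v)$.
- **(O3)** If $p\in V$ and $u\in K(p)\cap U$ is not simple, then $u$ is a limit of strictly greater elements of $K(p)$, and also of strictly smaller ones.

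The first two follow from (4.3) and the closedness of $\preceq$. If the conclusion of (O3) fails, then $u$ is the greatest or the least element of $S(p)\cap\overline B(u,\rho)$ for some small $\rho>0$. By (4.2) and (O1), Lemma 4.2 *b)* applies and shows that $u$ is simple.

**Lemma 4.5.** *Let $p\in V$. If an order interval of $K(p)$ is contained in $U$ and has a simple point, then all its points are simple and it is finite.*

*Proof.* Simple points are isolated in $S(p)$, so finiteness will follow from compactness. Suppose that the interval contains a simple point $u$ and a point $w$ that is not simple. We treat the case $w\prec u$; the other is symmetric.

By (O3) and (O2), there is $w'\prec w$ in $K(p)$ with $I_p(w',u)\subset U$. For $q\in V$, choose $z(q)\in S(q)$ with $\|z(q)-w'\|\le l\|q-p\|$. Let $s_1$ be the local selection at $(p,u)$. By (O2), the openness of $\prec$ and the compactness of $I_p(w,u)$, there is an open ball $W\subset V$ centred at $p$ such that, for all $q\in W$:

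1. $z(q)$ and $s_1(q)$ belong to $U$, $z(q)\prec s_1(q)$, and $I_q(z(q),s_1(q))\subset U$;
2. $z(q)\prec y$ for every $y\in D$ with $\operatorname{dist}(y,I_p(w,u))\le l\|q-p\|$.

We construct by induction continuous selections $s_k:W\to U$ of $S$ such that $s_{k+1}(q)\prec s_k(q)$ for all $q\in W$, and $w\prec s_k(p)$.

Suppose that $s_1,\dots,s_k$ have been constructed. By Proposition 3.3, all points of the graph of $s_k$ are simple. So $s_k$ is locally $l$-Lipschitz, hence $l$-Lipschitz on the ball $W$. Set
$$\Sigma(q)=\{y\in K(q):\ y\prec s_k(q)\}.$$
This set contains $z(q)$, by property 2. The graph of $\Sigma$ is closed in $W\times Y$, because its points cannot accumulate at a simple point $(q,s_k(q))$. Let $s_{k+1}(q)$ be the greatest element of $\Sigma(q)$. It lies in $U$ by property 1, so $s_{k+1}$ is continuous by Lemma 4.2 *a)*. Finally, $w\preceq s_{k+1}(p)$, and equality is excluded by Proposition 3.3. This completes the induction.

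By (O1), the maps $s_k$ converge pointwise on $W$ to an $l$-Lipschitz selection $s$ of $S$. By Proposition 3.3, $s(p)$ is isolated in $S(p)$. But it is the limit of the distinct points $s_k(p)$, a contradiction. □

*Proof of Theorem 4.1.* By the reductions above and Proposition 4.3, only the case $F(\bar y)\neq0$ is left. Suppose that $(\bar p,\bar y)$ is not simple.

By (O2), there is $\rho\in\,]0,r[$ with $B(\bar p,\rho)\subset V$ such that
$$I_p(u,v)\subset U\quad\text{whenever }p\in B(\bar p,\rho)\text{ and }u\preceq v\text{ in }S(p)\cap B(\bar y,\rho).\tag{4.5}$$
By (O3), there are $y^-\prec\bar y\prec y^+$ in $S(\bar p)\cap B(\bar y,\rho)$. Choose $\delta>0$ so that the balls $B^\pm=\overline B(y^\pm,\delta)$ lie in $B(\bar y,\rho)$ and
$$u\prec y,\quad y\prec v,\quad u\prec v\qquad\forall\,u\in D\cap B^-,\ y\in D\cap B(\bar y,\delta),\ v\in D\cap B^+.\tag{4.6}$$

*Step 1. A nearby problem has a finite order interval joining $B^-$ to $B^+$.*

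Set $\bar a=\bar p-F(\bar y)\in A(\bar y)$. By Lemma 4.4 *a)*, there is $(v,v^*)\in\operatorname{Gr}A$ with $\langle F(\bar y),v-\bar y\rangle<0$. Fix $M>0$ so large that $\langle v^*-\bar a+MF(\bar y),v-\bar y\rangle<0$. By monotonicity,
$$\bar a\notin MF(\bar y)+A(\bar y).\tag{4.7}$$
For $\sigma\in\,]0,r[$, let $c(y)=M\max\{0,1-\|y-\bar y\|/\sigma\}$. By Lemma 3.1 *b)*, there is $y_0$ with
$$\bar a\in c(y_0)F(y_0)+A(y_0).$$
By (4.7), $y_0\ne\bar y$. Since $A$ is strongly monotone, it follows that $\bar a\notin A(y_0)$. Hence $c(y_0)>0$, that is, $\|y_0-\bar y\|<\sigma$. Setting $p_0=\bar a+F(y_0)$, we have
$$p_0\in(1+c(y_0))F(y_0)+A(y_0),\qquad y_0\notin S(p_0).\tag{4.8}$$
We take $\sigma$ so small that $\|y_0-\bar y\|<\delta$ and $\|p_0-\bar p\|<\min\{\rho,\delta/(2l)\}$.

By (4.2), there are $u^\pm\in S(p_0)$ with $\|u^\pm-y^\pm\|\le\delta/2$. By (4.4) and (4.8), the interval $I_{p_0}(u^-,u^+)$ is the disjoint union of its relatively open subsets $\{z:z\prec y_0\}$ and $\{z:y_0\prec z\}$. Both are therefore compact. By (4.6), the first contains $u^-$ and the second contains $u^+$.

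Let $u$ be the greatest element of the first set. Every $z\in K(p_0)$ close to $u$ satisfies $z\prec u^+$ and $z\prec y_0$, and so cannot be strictly greater than $u$. By (4.5) and (O3), $u$ is simple. Lemma 4.5 now shows that $I_{p_0}(u^-,u^+)$ consists of finitely many simple points
$$u^-=u_1\prec u_2\prec\dots\prec u_N=u^+.$$

*Step 2. This interval can be continued to $\bar p$.*

Let $p_t=(1-t)p_0+t\bar p$. Call $t\in[0,1]$ *admissible* if there are continuous paths $u_i:[0,t]\to U$, starting at the points $u_i$, such that for every $\tau\le t$,
$$u_1(\tau)\prec\dots\prec u_N(\tau)$$
are consecutive elements of $K(p_\tau)$ and are all simple. Since they run through simple points, such paths are unique and are Lipschitz with constant $l\|p_0-\bar p\|\le\delta/2$. In particular, $u_1(\tau)\in B^-$ and $u_N(\tau)\in B^+$.

The value $0$ is admissible. If $t<1$ is admissible, extend the paths by the local selections. The points stay ordered and simple for $\tau$ near $t$. They also stay consecutive. Indeed, by (O2), solutions lying strictly between $u_i(\tau)$ and $u_{i+1}(\tau)$ for values $\tau\to t$ would accumulate at $u_i(t)$ or $u_{i+1}(t)$, and these points are simple. So values slightly larger than $t$ are admissible.

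Let $t^*>0$ be the supremum of the admissible values, and let $v_i=\lim_{\tau\uparrow t^*}u_i(\tau)$. Then $v_1\preceq\dots\preceq v_N$ in $K(p_{t^*})$. By (4.6) and (4.5), $v_1\prec v_N$ and $I_{p_{t^*}}(v_1,v_N)\subset U$. This interval contains no points other than the $v_i$. Indeed, by (4.2), a point strictly between $v_i$ and $v_{i+1}$ would produce an element of $K(p_\tau)$ strictly between $u_i(\tau)$ and $u_{i+1}(\tau)$ for $\tau<t^*$ close to $t^*$.

Thus the interval is finite and has at least two points. Each of its points has an immediate predecessor or successor, and is simple by (O3). Two distinct paths cannot converge to the same simple point, so the $v_i$ are distinct. Hence $t^*$ is admissible, and therefore $t^*=1$.

By (4.6), $u_1(1)\prec\bar y\prec u_N(1)$. So $\bar y$ is one of the simple points $u_i(1)$, a contradiction. □

**Remark 4.6.** *a)* The theorem applies to $F(y)=c(y)G(y)$, where $G$ is continuous and monotone and $c\ge0$ is any continuous function. For example, take $Y=\mathbb R$, $A=0$ and $F=1+\operatorname{dist}(\cdot,E)$, with $E$ nonempty and closed. Then $S(1)=E$. So, in contrast with the monotone case, uniqueness can only be local.

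*b)* The map $F$ cannot be set-valued, even with compact convex values. On $\mathbb R$, the map $F(y)=\{ty:1\le t\le2\}$ is pseudomonotone. Its inverse $p\mapsto\{tp:1/2\le t\le1\}$ has the Aubin property around $(0,0)$, but no single-valued localization.

*c)* Continuity cannot be dropped. A function $F:\mathbb R\to\,]0,2[$ that takes every value of $]0,2[$ on every interval is pseudomonotone. Its inverse has dense values on $]0,2[$, so it has the Aubin property there and no single-valued localization.

*d)* The theorem fails for a sum of two quasimonotone maps. On $\mathbb R^2=\mathbb C$, let $\Phi(y)=y^2/|y|$ and $\Phi(0)=0$. This is a standard example of a map that is metrically regular, but not strongly regular, around the origin (see [11]). Let $\Phi_1,\Phi_2$ be its components and $e_1,e_2$ the canonical basis. The maps $F_i=\exp(\Phi_i)e_i$ are continuous and pseudomonotone. Their sum is the composition of $\Phi$ with a local diffeomorphism, so it is also metrically regular, but not strongly regular, around the origin.

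## 5. Applications to variational systems

### 5.1. Solution map of general variational systems

Let $X$ be a Banach space and $f:X\times Y\to Y$. We consider the parametric system of [4] with $T=F+A$, whose solution map is
$$R(x)=\{y\in D:\ 0\in f(x,y)+F(y)+A(y)\}.$$

**Theorem 5.1.** *Assume* (H). *Let $f$ be strictly differentiable at $(\bar x,\bar y)\in\operatorname{Gr}R$, with $\nabla_xf(\bar x,\bar y)$ surjective and $\nabla_yf(\bar x,\bar y)$ monotone. If $R$ has the Aubin property around $(\bar x,\bar y)$, then it has a Lipschitz single-valued localization around this point.*

*Proof.* We use the standard passage from an ample parametrization to canonical perturbations (see [9]). Subtract the monotone affine map $y\mapsto f(\bar x,\bar y)+\nabla_yf(\bar x,\bar y)(y-\bar y)$ from $f$ and add it to $A$. We may thus assume that $f(\bar x,\bar y)=0$ and $\nabla_yf(\bar x,\bar y)=0$. Note that $y\in R(x)$ if and only if $y\in S(-f(x,y))$.

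Let $l$ be an Aubin constant of $R$. Graves' theorem [9, Section 5D], applied to the maps $f(\cdot,y)$, gives $k>0$ with the following property. For $(x,y,q)$ near $(\bar x,\bar y,0)$, there is $x'$ with $f(x',y)=-q$ and $\|x'-x\|\le k\|f(x,y)+q\|$. Also, near $(\bar x,\bar y)$ the map $f$ is Lipschitz in $y$ with constant $1/(4kl)$.

Let $y\in S(p)$, with $(p,y)$ near $(0,\bar y)$, and let $q$ be near $0$. Choose $x$ near $\bar x$ with $f(x,y)=-p$. Then choose $x'$ with $f(x',y)=-q$ and $\|x'-x\|\le k\|p-q\|$. Since $y\in R(x)$, there is $y'\in R(x')$ with $\|y'-y\|\le kl\|p-q\|$. The point $p'=-f(x',y')$ satisfies
$$y'\in S(p'),\qquad\|p'-q\|\le\tfrac14\|p-q\|.$$
If the initial data are close enough to the reference point, this construction can be iterated indefinitely. Since $\operatorname{Gr}S$ is closed, the iterates converge to a point of $S(q)$ within distance $2kl\|p-q\|$ of $y$.

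Thus $S$ has the Aubin property around $(0,\bar y)$ with constant $2kl$. By Theorem 4.1 it has a single-valued localization, which is $2kl$-Lipschitz near $0$. If $x$ is near $\bar x$ and $y,y'\in R(x)$ are near $\bar y$, then
$$\|y-y'\|\le2kl\|f(x,y)-f(x,y')\|\le\tfrac12\|y-y'\|.$$
So $y=y'$, and the Aubin property of $R$ gives the conclusion. □

**Remark 5.2.** Theorem 5.1 also covers systems $0\in f(x,y)+A(y)$ in which $f$ is strictly differentiable at $(\bar x,\bar y)$, $\nabla_xf(\bar x,\bar y)$ is surjective, and $f(\bar x,\cdot)$ is continuous and quasimonotone on $D$. Take $F=f(\bar x,\cdot)$ and replace $f(x,y)$ by $f(x,y)-f(\bar x,y)$. Quasimonotonicity is then needed only at the reference value of the parameter.

### 5.2. Variational inequalities and tilt stability

Taking for $A$ the normal cone operator of a closed convex set in Theorem 4.1, we obtain the answer to the question raised in the introduction.

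**Corollary 5.3.** *Let $C$ be a nonempty closed convex subset of a Hilbert space $Y$, and let $F:C\to Y$ be continuous and quasimonotone. The map*
$$p\mapsto\{y\in C:\ \langle F(y)-p,z-y\rangle\ge0,\ \forall\,z\in C\}$$
*has the Aubin property around a point of its graph if and only if it has a Lipschitz single-valued localization around that point.*

Finally, recall that $\bar y$ is a *tilt-stable* local minimizer of a function $\psi$ if, for some $\rho>0$, the map
$$p\mapsto\operatorname{argmin}\{\psi(y)-\langle p,y\rangle:\ y\in\overline B(\bar y,\rho)\}$$
is single-valued and Lipschitz near $0$ and takes the value $\bar y$ at $0$. The next result needs neither prox-regularity nor definability.

**Corollary 5.4.** *Let $g:\mathbb R^n\to\mathbb R$ be quasiconvex and of class $C^1$, and let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $\bar y\in\operatorname{dom}\varphi$ be a local minimizer of $g+\varphi$. If $\nabla g+\partial\varphi$ is metrically regular around $(\bar y,0)$, then $\bar y$ is tilt-stable.*

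*Proof.* The gradient $\nabla g$ is quasimonotone, so Theorem 4.1 applies to $S=(\nabla g+\partial\varphi)^{-1}$. Choose $\rho>0$ such that $\bar y$ minimizes $g+\varphi$ on $B(\bar y,2\rho)$ and $S(p)\cap B(\bar y,2\rho)=\{s(p)\}$ for $p$ near $0$, with $s$ Lipschitz.

Every minimizer of $g+\varphi$ on $\overline B(\bar y,\rho)$ is a local minimizer. So it belongs to $S(0)$ and equals $\bar y$. By compactness and lower semicontinuity, minimizers of $g+\varphi-\langle p,\cdot\rangle$ on this ball exist and tend to $\bar y$ as $p\to0$. For small $p$ they are interior points, so they belong to $S(p)$ and equal $s(p)$. □
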